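\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\bbc}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title[Stabilization and gathering time of a herd]{Feedback stabilization and gathering time of a herd in the ``guidance by repulsion'' model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how one driver can gather and trap many evaders in the planar guidance-by-repulsion model of Ko and Zuazua, with the repulsion kernel $r^{-\alpha}$, $\alpha\ge2$.
First, we give an explicit static feedback which uses only the position of the driver, the barycenter of the herd and the target. It applies to any number of evaders with a common friction coefficient, for a class of attractive-repulsive interactions which includes the zero interaction. If the driver starts at rest and far enough away, the controls stay bounded, the barycenter converges to the target, the velocities of the evaders tend to zero, and the herd approaches a disc of explicit radius.
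Second, for non-interacting evaders and drivers of bounded speed, we show that the worst-case time to gather a herd from a disc of radius $L$ is of order $L^2$. One driver starting outside the herd attains this order for every number of evaders, with arbitrarily small controls of both signs, and no fixed number of such drivers attains a better order.
The results include the Coulomb kernel $\alpha=2$, for which the model without inertia preserves the area of the herd.
\end{abstract}

\maketitle

\section{Introduction}

In a herding problem, a few \emph{drivers} (dogs) have to move many \emph{evaders} (sheep), and their only means of action is that the evaders avoid them. The \emph{guidance-by-repulsion} model describes this situation by Newtonian equations with friction. It was introduced in \cite{EIZ} for one driver and one evader, and extended to arbitrary numbers of agents by Ko and Zuazua \cite{KZ}, who set three tasks: gathering the evaders, driving them to a target, and trapping them there.

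The theorems of \cite{KZ} concern one driver and one evader with the same friction, and show that the evader can be made to pass through any point. Larger herds are treated numerically. With one or two drivers, the computed optimal controls trap an evader by turning around it. The feedback proposed in \cite{KZ}, however, waits for the evaders to flock by themselves. The construction of a feedback which gathers a separated herd is left open in \cite[Section 6.4]{KZ}.

There is a structural difficulty. The force used in the simulations of \cite{KZ} is the planar Coulomb force $x/|x|^2$, which is divergence free away from the driver. When it is averaged over a circular orbit of the driver, it vanishes inside the circle. If inertia is neglected, no motion of the driver outside the herd changes the area occupied by the herd.

We prove that one driver can nevertheless perform the three tasks. Our first result is a feedback law, given by one formula for all numbers of evaders, which stabilizes an interacting herd around the target provided that the driver starts at rest and far enough away. Our second result concerns non-interacting evaders and drivers of bounded speed. It says that the optimal gathering time, in the worst case over herds of all sizes, is comparable to the area of the disc over which the herd is spread.

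Section \ref{sec:form} gives the model and the two strategies, and Section \ref{sec:rel} discusses earlier work. The results are stated in Section \ref{sec:res}. They are proved in Sections \ref{sec:fb} and \ref{sec:time}. Section \ref{sec:con} describes their limitations and the questions that remain.

\subsection{Problem formulation and control strategies}\label{sec:form}

We identify $\mathbb R^2$ with $\bbc$ and place the target at the origin. We write $x\cdot y=\re(x\bar y)$, and $B_L$ for the closed disc of radius $L$ centered at $0$. The real inner product and the norm of $\bbc^N$ are denoted by $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

Let $w$ be the position of the driver, $z_1,\dots,z_N$ those of the evaders, and $z_c=\frac1N\sum_jz_j$ their barycenter. The model of \cite{KZ} with one driver, $f_d\equiv1$ and $f_e(r)=r^{-\alpha}$ is
\begin{equation}\label{GBR}
\begin{cases}
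\ddot w+\nu_d\dot w=\big(-\kappa^p(t)+\ii\kappa^c(t)\big)(w-z_c),\\[2pt]
\ddot z_j+\nu\dot z_j=F(z_j-w)+G_j(z),\qquad j=1,\dots,N,
\end{cases}
\end{equation}
where
\[
F(x)=\frac{x}{|x|^\alpha},\qquad G_j(z)=\frac1N\sum_{k\ne j}\psi_e(|z_k-z_j|)(z_k-z_j).
\]
The real functions $\kappa^p$ and $\kappa^c$ are the pursuit and circumvention controls. The frictions $\nu_d,\nu>0$ need not be equal. We assume $\alpha\ge2$ throughout. These are exactly the power laws with $\int_0^1rf_e(r)\,dr=\infty$, as required in \cite[Section 2.1]{KZ}.

Positive values of $\psi_e$ mean attraction, as in the description of the forces in \cite[Section 1.1]{KZ}. We make the following assumptions.
\begin{itemize}
\item[(H1)] $\psi_e\in C^\infty(0,\infty)$, the function $r\psi_e(r)$ is bounded on $[1,\infty)$, and there is $\ell\ge0$ such that $\psi_e(r)\ge0$ for $r>\ell$.
\item[(H2)] Either $\psi_e(|x|)$ extends smoothly to $x=0$ (the \emph{regular case}), or $r^2\psi_e(r)\to-\infty$ as $r\to0$ (the \emph{singular case}).
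\end{itemize}
No cohesion is required: $\psi_e\equiv0$ and purely repulsive interactions of finite range are allowed. The model simulated in \cite{KZ},
\begin{equation}\label{KZmodel}
\alpha=2,\qquad \psi_e(r)=10\big((0.1)^2r^{-2}-(0.1)^4r^{-4}\big),
\end{equation}
is in the singular case with $\ell=0.1$. The state space $\mathcal X$ of the herd is the set of all $(z,\dot z)\in\bbc^N\times\bbc^N$, with distinct positions in the singular case.

Our first strategy is a static feedback. Fix $\omega>0$, let $n=\alpha+3$, and set
\begin{equation}\label{feedback}
-\kappa^p+\ii\kappa^c=\big(-\omega^2+\ii\nu_d\omega+|w|^{-n}\big)\,\frac{w}{w-z_c}.
\end{equation}
It does not involve $N$, $\nu$, $\psi_e$, any velocity, or any individual evader. Under \eqref{feedback}, the driver turns around the target with angular velocity tending to $\omega$, on an orbit which slowly widens.

Our second strategy is to run along an inward Archimedean spiral at nearly unit speed. Any path $w$ with bounded velocity and acceleration which stays away from the evaders and their barycenter is produced by the bounded controls
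\begin{equation}\label{inverse}
-\kappa^p+\ii\kappa^c=\frac{\ddot w+\nu_d\dot w}{w-z_c}.
\end{equation}

\subsection{Related works on the herding problem}\label{sec:rel}

\begin{itemize}
\item Confinement of a continuum of first-order evaders by a repelling agent is studied in \cite{BZ,CP,BMN}. Bressan, Mazzola and Nguyen \cite{BMN} shrink a flock by letting an agent of unrestricted speed imitate a moving wall. In the plane, their sufficient condition covers $\alpha>3$, while their area estimate rules out $\alpha=2$.

\item Singh and Chakraborty \cite{SC} herd several evaders with one pursuer which circles around them. Their evaders are of first order and do not interact, and their kernel corresponds to $\alpha=3$. Together with \cite{BMN}, this is the closest earlier work known to us. Encircling also appears in the simulations of \cite{Ra}, and inward spirals are used for search problems in \cite{FB}.

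\item In \cite{Li}, one herder chases the evaders in turn. Dorsz and Glass \cite{DG} exactly control $N$ point vortices with one rapidly oscillating vortex. Both constructions depend on the individual positions. Mean-field optimal control of a herd is considered in \cite{Bu}.
\end{itemize}

We also use ideas from other subjects. For $\alpha=2$, gathering is due to the ponderomotive effect behind the Paul trap \cite{Pa}, which is related to the clustering of inertial particles in incompressible flows \cite{Ma}. Lemma \ref{L:center} is a damped, nonlinear analogue of the guiding-center transformation for a rotating saddle \cite{KL}. The idea of a convex function which does not see the forces inside clusters comes from Graf's work on $N$-body scattering \cite{Gr}. Our version of it is the projection which occurs in sum-of-norms clustering \cite{Ho}. The use of Sard's theorem in Section \ref{sec:asym} follows a standard argument for asymptotically autonomous systems \cite{Be}.

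To our knowledge, neither a stabilization theorem for \eqref{GBR} with many evaders nor the order of its gathering time at bounded speed was previously available.

\section{Main results: One driver and many evaders}\label{sec:res}

\subsection{Stabilization of the herd by feedback}

\begin{theorem}\label{T:fb}
Suppose that $\alpha\ge2$ and that {\rm(H1)} and {\rm(H2)} hold. Let $N\ge1$, $\omega>0$, and let $\mathcal K\subset\mathcal X$ be compact. There exists $R_*$ such that, if the herd starts in $\mathcal K$ and the driver starts at rest with $|w(0)|\ge R_*$, then the solution of \eqref{GBR} with the feedback \eqref{feedback} is global and has the following properties.
\begin{enumerate}
\item At all times, $0<\kappa^p\le2\omega^2$ and $0<\kappa^c\le2\nu_d\omega$.
\item As $t\to\infty$, we have $z_c\to0$, $\dot z_j\to0$ and $G_j(z)\to0$ for all $j$, and
\[
\limsup_{t\to\infty}\ \max_j|z_j(t)|\le\frac{(N-1)\ell}{2}.
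\]
\item Suppose that $\psi_e\equiv0$ and that $|z_j(0)|,|\dot z_j(0)|\le L$ for all $j$. Then $R_*$ can be chosen independently of $N$, and
\[
\max_j\big(|z_j(t)|+|\dot z_j(t)|\big)\le C(1+t)^{-1/n},
\]
where $C$ depends on $L$ and $|w(0)|$ but not on $N$. In this case the evaders may have different frictions, taken in a fixed compact subset of $(0,\infty)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The final radius does not depend on the initial data or on the strength of $\psi_e$. If $\psi_e\ge0$, then every evader converges to the target. For \eqref{KZmodel} with $\nu_d=2$, the choice $\omega=1/2$ respects the constraints $0\le\kappa^p\le1$ and $|\kappa^c|\le5$ used in \cite{KZ}. Smaller values of $\omega$ give arbitrarily small controls.
\end{remark}

The notion of controllability in \cite[Definition 1.1]{KZ} allows all $L^\infty$ controls. In this class, the driver need not start far away.

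\begin{corollary}\label{C:global}
Suppose that $\alpha\ge2$ and that {\rm(H1)} and {\rm(H2)} hold, and let $\rho>(N-1)\ell/2$. For all initial data with the herd in $\mathcal X$ and $w(0)\notin\{z_c(0),z_1(0),\dots,z_N(0)\}$, there are controls $\kappa^p,\kappa^c\in L^\infty(0,\infty)$ such that all evaders lie in $B_\rho$ for all large $t$. These controls are given by \eqref{feedback} after an arbitrarily short time.
\end{corollary}

The condition $w(0)\ne z_c(0)$ cannot simply be dropped. If the driver starts midway between two evaders and all three are at rest, then $w=z_c$ remains constant for all controls.

\subsection{The gathering time without interactions among evaders}

The feedback \eqref{feedback} acts from far away and is slow. The next two theorems determine how fast a widely spread herd can be gathered.

\begin{theorem}\label{T:up}
Let $\alpha\ge2$, $\psi_e\equiv0$ and $\varepsilon,\bar\kappa>0$. There are constants $L_0$, $C$ and $V$, depending only on $\alpha,\nu,\nu_d,\varepsilon,\bar\kappa$, with the following property. For $L\ge L_0$, a driver starting at rest with $|w(0)|=3L$ has a path such that, for every $N$ and all initial data with $|z_j(0)|\le L$ and $|\dot z_j(0)|\le1$,
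\[
\max_j|z_j(t)|\le\varepsilon\quad\text{for all }t\ge t_f,\qquad\text{where}\quad t_f\le CL^2.
\]
The path and $t_f$ do not depend on the herd. The speed of the driver is at most $V$ on $[0,t_f]$, and the controls \eqref{inverse} satisfy $|\kappa^p|,|\kappa^c|\le\bar\kappa$ at all times.
\end{theorem}

For the lower bound we allow $M$ drivers $w_1,\dots,w_M$. As in \cite{KZ}, their forces are averaged:
\begin{equation}\label{Mdrivers}
\ddot z_j+\nu\dot z_j=\frac1M\sum_{l=1}^MF(z_j-w_l).
\end{equation}

\begin{theorem}\label{T:low}
Let $\alpha\ge2$, $M\ge1$ and $V>0$. There are $c,C>0$, depending only on $\alpha,\nu,M,V$, such that for each $L\ge1$ there is a herd of $N\le CL^3$ evaders, initially at rest in $B_L$, with the following property. For any $M$ paths of speed at most $V$ which start outside $B_{2L}$, at least one evader of \eqref{Mdrivers} stays outside $B_{L/2}$ for $0\le t\le cL^2$.

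For $\alpha=2$, one can take $c=c(\nu)/\log\big(2+M(1+V)\big)$.
\end{theorem}

\begin{remark}
\begin{enumerate}
\item The paths in Theorem \ref{T:low} may use full knowledge of the herd and arbitrary accelerations. Thus, at bounded speed, neither information nor a fixed number of additional drivers improves the order $L^2$. For $\alpha=2$, even speeds which are polynomial in $L$ gain at most a factor of order $\log L$.
\item The path in Theorem \ref{T:up} works for all initial data at once, so it also gathers a continuum of evaders filling $B_L$. For $\alpha=2$, this is an effect of inertia, since the flow of $\nu\dot z=F(z-w)$ preserves area away from the driver.
\item Theorem \ref{T:up} uses pursuit controls of both signs, whereas Theorem \ref{T:fb} keeps $\kappa^p>0$.
\end{enumerate}
\end{remark}

All the proofs involve the exponent
\[
\beta=4\quad\text{if }\alpha=2,\qquad\qquad\beta=\alpha\quad\text{if }\alpha>2.
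\]
Informally, a driver at distance $r$ compresses the herd at the rate $r^{-\beta}$. Note that $2<\beta\le2\alpha$ and $\beta<n$.

\section{Proofs of results on the feedback control}\label{sec:fb}

In this section $R_0=|w(0)|$ is large, and
\[
R(t)=(R_0^n+t)^{1/n},\qquad \vartheta(t)=e^{-\nu_dt}+R(t)^{-n}.
\]
Unless stated otherwise, constants $C$ and those implied by $O(\cdot)$ are independent of $t$ and $R_0$.

\subsection{The motion of the driver}

As long as $w\ne z_c$, the feedback \eqref{feedback} gives an equation which does not involve the herd:
\begin{equation}\label{closed}
\ddot w+\nu_d\dot w=\big(-\omega^2+\ii\nu_d\omega+|w|^{-n}\big)w.
\end{equation}

\begin{lemma}\label{L:driver}
If $\dot w(0)=0$ and $R_0$ is large, then the solution of \eqref{closed} is global, and $a=e^{-\ii\omega t}w$ satisfies
\[
C^{-1}R\le|a|\le CR,\qquad|\dot a|+|\ddot a|\le CR\vartheta.
\]
\end{lemma}

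\begin{proof}
With $\Lambda=\nu_d+2\ii\omega$, we have $\ddot a+\Lambda\dot a=|a|^{-n}a$. Put $A=a+\dot a/\Lambda$ and $\chi=-\dot a/(\Lambda A)$, so that $a=(1+\chi)A$. Then $\dot A=|a|^{-n}a/\Lambda$, and
\[
\dot\chi=-\Lambda\chi-\frac{(1+\chi)^2}{\Lambda|a|^n},\qquad
\frac{d}{dt}|A|^n=\frac{n}{|1+\chi|^n}\re\frac{1+\chi}{\Lambda}.
\]
Initially, $|A(0)|=R_0|\nu_d+\ii\omega|/|\Lambda|$ and $\chi_0:=|\chi(0)|=\omega/|\nu_d+\ii\omega|<1$. As long as $|\chi|\le(1+\chi_0)/2$ and $|A|\ge|A(0)|/2$, these equations give
\[
|\chi|\le\chi_0e^{-\nu_dt}+CR_0^{-n},\qquad
|A|^n=|A(0)|^n+\big(n\re\Lambda^{-1}+O(R_0^{-n})\big)t+O(1).
\]
Since $\re\Lambda^{-1}>0$, both conditions persist for all time when $R_0$ is large, and $|A|$ and $|a|$ are comparable to $R$. We have $\frac{d}{dt}\log R^n\le\nu_d/2$, so the equation for $\chi$ now yields $|\chi|\le C\vartheta$. This bounds $\dot a=-\Lambda\chi A$, and then $\ddot a$.
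\end{proof}

\subsection{Bounds on the velocities}

We need a velocity bound which does not depend on the size of the region visited by the herd.

\begin{lemma}\label{L:vel}
For every compact set $\mathcal K'\subset\mathcal X$, there are $v_*,r_*>0$ such that every solution of
\begin{equation}\label{forced}
\ddot\xi_j+\nu\dot\xi_j=G_j(\xi)+f_j(t),\qquad j=1,\dots,N,
\end{equation}
with $|f_j|\le1$ and initial data in $\mathcal K'$ satisfies $\|\dot\xi\|\le v_*$. In the singular case, it also satisfies $|\xi_j-\xi_k|\ge r_*$ for $j\ne k$.
\end{lemma}

\begin{proof}
In the regular case $G$ is bounded, and the claim follows from the friction. In the singular case, split $\psi_e=\psi_+-\psi_-$ into its positive and negative parts. Then $r\psi_+(r)$ is bounded, and $\psi_-(r)=0$ for $r>\ell$. With $r_{jk}=|\xi_j-\xi_k|$ and $\phi(x)=\sqrt{1+|x|^2}$, define
\[
E_-=\frac12\|\dot\xi\|^2+\frac1N\sum_{j<k}\int_{r_{jk}}^\infty s\psi_-(s)\,ds,\qquad
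\Phi(\xi)=\sum_{j<k}\phi(\xi_j-\xi_k).
\]
The forces $f_j$ and those due to $\psi_+$ are bounded, so $\dot E_-\le-\frac\nu2\|\dot\xi\|^2+C$. The function $\Phi$ is convex and has a bounded gradient. Since $\nabla\phi$ is monotone and
\[
\nabla_j\Phi-\nabla_k\Phi=2\nabla\phi(\xi_j-\xi_k)+\sum_{l\ne j,k}\big(\nabla\phi(\xi_j-\xi_l)-\nabla\phi(\xi_k-\xi_l)\big),
\]
we have $(\xi_j-\xi_k)\cdot(\nabla_j\Phi-\nabla_k\Phi)\ge2r_{jk}^2(1+r_{jk}^2)^{-1/2}$. Therefore $Y=E_--\langle\nabla\Phi,\dot\xi\rangle$ satisfies
\[
\dot Y\le-\frac\nu4\|\dot\xi\|^2-\frac{2}{N\sqrt{1+\ell^2}}\sum_{j<k}r_{jk}^2\psi_-(r_{jk})+C.
\]
If the right-hand side is nonnegative, then $\|\dot\xi\|$ is bounded and, by (H2), the $r_{jk}$ are bounded away from zero. In that case $Y$ is at most a constant $C'$. Hence $Y\le\max(Y(0),C')$ at all times. Since $|\langle\nabla\Phi,\dot\xi\rangle|\le C\|\dot\xi\|$, this bounds $E_-$. Both claims follow, because $\int_0^1s\psi_-(s)\,ds=\infty$.
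\end{proof}

\subsection{Guiding centers of the evaders}

We first remove the oscillation common to all evaders. For large $|w|$, the contraction principle gives a unique $m=\mathcal M(w)\in B_1$ such that
\[
(\ii\nu\omega-\omega^2)\,m=F(m-w).
\]
The map $\mathcal M$ commutes with rotations, and implicit differentiation gives $|D^k\mathcal M(w)|\le C|w|^{1-\alpha-k}$ for $k=0,1,2$. Along the path of the driver, $m=e^{\ii\omega t}\mathcal M(a)$. Put $b=w-m$. By Lemma \ref{L:driver}, $|b|$ is comparable to $R$, $|m|+|\dot m|\le C/R$, and
\begin{equation}\label{mb}
\dot b=\ii\omega b+O(R\vartheta),\qquad\ddot m+\nu\dot m=F(-b)+O(\vartheta/R).
\end{equation}
Thus $\xi_j=z_j-m$ solves \eqref{forced} with
\begin{equation}\label{fj}
f_j=F(\xi_j-b)-F(-b)+O(\vartheta/R).
\end{equation}
For any fixed $\xi_*$ and large $R_0$, it follows that
\begin{equation}\label{fbound}
|f_j|\le C(R^{-\alpha}+\vartheta/R)\qquad\text{whenever }\|\xi\|\le\xi_*.
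\end{equation}

\begin{lemma}\label{L:center}
Fix $\xi_*$ and $v_*$, and let $R_0$ be large. On any time interval where $\|\xi\|\le\xi_*$ and $\|\dot\xi\|\le v_*$, there are $C^1$ functions $\eta_j$ such that
\begin{align}
\eta_j&=\nu\xi_j+\dot\xi_j+O(R^{-2}),\label{eta1}\\
\dot\eta_j&=\mathcal AG_j-\lambda\eta_j+O\Big(\frac{R^{-\beta}+e^{-\nu_dt}+|\dot\xi_j|^2}{R}\Big).\label{eta2}
\end{align}
Here $\mathcal A(t)=\mathrm{Id}+O(R^{-2})$ is a real-linear map of $\bbc$, and $\lambda(t)\in\bbc$ satisfies $\re\lambda\ge c_*R^{-\beta}$ with a constant $c_*>0$. Neither depends on $j$.
\end{lemma}

\begin{proof}
We omit the index $j$. The linear part of \eqref{fj} is $DF(-b)\xi=-\mu\xi+q\bar\xi$, where
\[
\mu=\Big(\frac\alpha2-1\Big)|b|^{-\alpha},\qquad q=-\frac\alpha2|b|^{-\alpha}\,\frac{b}{\bar b}.
\]
By \eqref{mb}, $\dot q=2\ii\omega q+O(R^{-\alpha}\vartheta)$. Let $\mathcal E$ denote the expression inside $O(\cdot)$ in \eqref{eta2}. Then
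\begin{equation}\label{young}
R^{-\beta-1}+\vartheta/R+R^{-(\beta+2)/2}|\dot\xi|\le C\mathcal E.
\end{equation}

If $\alpha>2$, the Taylor remainder in \eqref{fj} is $O(R^{-\beta-1})$, and we set $h=0$. If $\alpha=2$, then $F(\xi-b)=-\sum_{k\ge0}\bar\xi^{\,k}/\bar b^{\,k+1}$, and we set
\[
h=-\frac{\bar\xi^{\,2}}{3\ii\omega\,\bar b^{\,3}}-\frac{\bar\xi^{\,3}}{4\ii\omega\,\bar b^{\,4}},
\quad\text{so that}\quad
\dot h=-\frac{\bar\xi^{\,2}}{\bar b^{\,3}}-\frac{\bar\xi^{\,3}}{\bar b^{\,4}}+O\Big(\frac{|\dot\xi|+\vartheta}{R^3}\Big).
\]
In both cases, \eqref{young} gives $f-\dot h=-\mu\xi+q\bar\xi+O(\mathcal E)$. Define
\[
\eta=\nu\xi+\dot\xi+q\big(\gamma_1\bar\xi+\gamma_2\dot{\bar\xi}\,\big)-h,\qquad
\gamma_1=\frac{\ii}{2\omega},\quad\gamma_2=\frac{\gamma_1}{\nu-2\ii\omega}.
\]
Then \eqref{eta1} holds, and \eqref{forced} gives
\[
\dot\eta=G-\mu\xi+(1+2\ii\omega\gamma_1)q\bar\xi+\big(\gamma_1-(\nu-2\ii\omega)\gamma_2\big)q\dot{\bar\xi}+\gamma_2q(\bar G+\bar f\,)+O(\mathcal E).
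\]
The third and fourth terms vanish. Put $\mathcal Ax=x+\gamma_2q\bar x$.

If $\alpha>2$, then $q\bar f=O(\mathcal E)$ by \eqref{fbound}, and we take $\lambda=\mu/\nu$. If $\alpha=2$, then $\mu=0$ and $q\bar f=|b|^{-4}\xi+O(\mathcal E)$. In this case we take $\lambda=-\gamma_2|b|^{-4}/\nu$, for which
\[
\re\lambda=\frac{1}{\nu(\nu^2+4\omega^2)|b|^4}.
\]
In both cases $\dot\eta=\mathcal AG-\lambda\nu\xi+O(\mathcal E)$. Finally,
$|\lambda(\eta-\nu\xi)|\le CR^{-\beta}(|\dot\xi|+R^{-2})\le C\mathcal E$ by \eqref{young}.
\end{proof}

\subsection{A Lyapunov function for the interacting herd}

The contraction rate in \eqref{eta2} tends to zero, while the forces $G_j$ need not be small. We therefore need a measure of the size of the herd which these forces cannot increase. We use the distance to the compact convex set
\[
Z_K=\Big\{y\in\bbc^N:\ y_j=\sum_{k\ne j}e_{jk}\ \text{ for some }e_{jk}=-e_{kj}\in B_K\Big\},\qquad K>0.
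\]
It contains $0$, and each $y\in Z_K$ satisfies
\begin{equation}\label{Zprop}
\sum_jy_j=0,\qquad|y_j|\le(N-1)K.
\end{equation}

\begin{lemma}\label{L:convex}
Let $\eta\in\bbc^N$, let $y$ be its nearest point in $Z_K$, and put $x=\eta-y$. Then
\begin{enumerate}
\item $\langle x,\lambda\eta\rangle\ge(\re\lambda)\|x\|^2$ whenever $\re\lambda\ge0$;
\item $(x_j-x_k)\cdot(\eta_j-\eta_k)\ge2K|x_j-x_k|$ for all $j\ne k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The point $y$ maximizes $\langle x,\cdot\rangle$ on $Z_K$. This set contains $0$ and all the points $e^{\ii\theta}y$. Hence $\langle x,y\rangle\ge0$ and $\langle x,\ii y\rangle=0$, which gives (1).

Represent $y$ by vectors $e_{jk}$. Since $\langle x,y\rangle=\sum_{j<k}(x_j-x_k)\cdot e_{jk}$, each $e_{jk}$ maximizes $e\mapsto(x_j-x_k)\cdot e$ on $B_K$. In particular, $(x_j-x_k)\cdot e_{jk}=K|x_j-x_k|$. For $l\ne j,k$, maximality also gives
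\[
(x_j-x_l)\cdot(e_{jl}-e_{kl})\ge0\ge(x_k-x_l)\cdot(e_{jl}-e_{kl}),
\]
so that $(x_j-x_k)\cdot(e_{jl}-e_{kl})\ge0$. Now (2) follows from
\[
\eta_j-\eta_k=x_j-x_k+2e_{jk}+\sum_{l\ne j,k}(e_{jl}-e_{kl}).\qedhere
\]
\end{proof}

\subsection{Asymptotic behavior}\label{sec:asym}

We have $G=-\nabla W$, where
\[
W(\xi)=\frac1N\sum_{j<k}\int_1^{|\xi_j-\xi_k|}s\psi_e(s)\,ds+\mathrm{const}.
\]
By (H1) and (H2), $W$ is smooth on the configuration space, and the constant can be chosen so that $W\ge0$. Let $E=\frac12\|\dot\xi\|^2+W(\xi)$.

\begin{proof}[Proof of Theorem \ref{T:fb}]
\emph{Step 1: Choice of constants.} For large $R_0$, the state $(\xi,\dot\xi)(0)$ lies in a fixed compact set $\mathcal K'\subset\mathcal X$. Let $v_*$ be given by Lemma \ref{L:vel}, and put
\[
K_0=\frac{\nu\ell}{2}+v_*+1,\qquad
\xi_*=\max_{\mathcal K'}\|\xi\|+\frac{2v_*+N^{3/2}K_0}{\nu}+1.
\]
From now on, constants may depend on $\xi_*$. Let $I$ be the maximal interval starting at $0$ on which the solution exists and $\|\xi\|\le\xi_*$. For large $R_0$, \eqref{fbound} gives $|f_j|\le1$ on $I$. By Lemma \ref{L:vel}, $(\xi,\dot\xi)$ stays in a fixed compact subset of $\mathcal X$. Hence $E\le C$, and Lemma \ref{L:center} applies on $I$. Since $2\alpha\ge\beta$, we also have
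\begin{equation}\label{energy}
\dot E=-\nu\|\dot\xi\|^2+\langle\dot\xi,f\rangle\le-\frac\nu2\|\dot\xi\|^2+C(R^{-\beta}+e^{-\nu_dt}).
\end{equation}

\emph{Step 2: The Lyapunov inequality.} By Lemma \ref{L:center}, there is $C_1$ such that both $|\eta_j-\nu\xi_j|$ and $|\eta_j-\nu\mathcal A\xi_j|$ are at most $\|\dot\xi\|+C_1R^{-2}$. Suppose that
\begin{equation}\label{Kcond}
K>\frac{\nu\ell}{2}+\|\dot\xi(t)\|+C_1R(t)^{-2}\qquad\text{for all }t\in I\text{ with }t\ge t_0.
\end{equation}
Let $x$ be as in Lemma \ref{L:convex}, and let $U=\|x\|=\operatorname{dist}(\eta,Z_K)$. We claim that, for these times,
\begin{equation}\label{sign}
\langle x,\mathcal AG\rangle=-\frac1N\sum_{j<k}\psi_e(|\xi_j-\xi_k|)\,(x_j-x_k)\cdot\mathcal A(\xi_j-\xi_k)\le0.
\end{equation}
Only pairs with $x_j\ne x_k$ contribute. For such a pair, let $e=(x_j-x_k)/|x_j-x_k|$. Lemma \ref{L:convex}(2) gives $e\cdot(\eta_j-\eta_k)\ge2K$. By \eqref{Kcond}, both $e\cdot(\xi_j-\xi_k)$ and $e\cdot\mathcal A(\xi_j-\xi_k)$ exceed $\ell$. The first fact gives $\psi_e(|\xi_j-\xi_k|)\ge0$, and the second then proves \eqref{sign}.

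The function $U$ is locally Lipschitz in time, and $\dot U=\langle x,\dot\eta\rangle/U$ where $U>0$. From \eqref{eta2}, \eqref{sign} and Lemma \ref{L:convex}(1), we get, almost everywhere,
\[
\dot U\le-c_*R^{-\beta}U+\frac CR\big(R^{-\beta}+e^{-\nu_dt}+\|\dot\xi\|^2\big).
\]
Let $\mathcal L=U+C_2E/R$. If $C_2$ is large, \eqref{energy} absorbs the term $\|\dot\xi\|^2$. Since $0\le E\le C$ and $R$ increases,
\[
\dot{\mathcal L}\le-c_*R^{-\beta}\mathcal L+\frac CR\big(R^{-\beta}+e^{-\nu_dt}\big).
\]
Integrating, and using $R\ge R(t_0)$ in the factor $C/R$, we obtain
\begin{equation}\label{decay}
U(t)\le U(t_0)\exp\Big(-c_*\int_{t_0}^tR^{-\beta}\,ds\Big)+\frac{C}{R(t_0)}.
\end{equation}

\emph{Step 3: Global existence.} For large $R_0$, condition \eqref{Kcond} holds with $K=K_0$ and $t_0=0$. By \eqref{decay} and \eqref{Zprop},
\[
\|\eta(t)\|\le\|\eta(0)\|+N^{3/2}K_0+C/R_0 .
\]
Then \eqref{eta1} gives $\|\xi\|\le\xi_*-1+C/R_0$ on $I$. For large $R_0$, the herd therefore never reaches $\|\xi\|=\xi_*$, and the driver stays far from the evaders and their barycenter. Hence $I=[0,\infty)$. The right-hand side of \eqref{feedback} equals $-\omega^2+\ii\nu_d\omega+O(1/R)$, which proves (1).

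\emph{Step 4: The velocities vanish.} The trajectory $(\xi,\dot\xi)$ is relatively compact in $\mathcal X$, and $f\to0$. So, for any $t_k\to\infty$, a subsequence of $(\xi,\dot\xi)(t_k+\cdot)$ converges uniformly on $[0,1]$ to a solution of \eqref{forced} with $f=0$. If the energy of this limit at time $1$ is not smaller than at time $0$, then the limit is at rest at a critical point of $W$.

Suppose that $E(t)$ does not converge. By Sard's theorem, there are $e$ and $e'$ with $\liminf E<e<e'<\limsup E$ such that $e$ is not a critical value of $W$. The energy passes from $e$ to $e'$ at arbitrarily late times. By \eqref{energy}, the durations of these passages tend to infinity. Hence there are $t_k\to\infty$ with $E(t_k)=e$ and $E\ge e$ on $[t_k,t_k+1]$. The limit above is then a critical point of $W$ with value $e$, a contradiction.

Thus $E$ converges, and all limit trajectories are equilibria. This proves $\dot\xi\to0$ and $G\to0$. Since $\dot m\to0$, we also have $\dot z\to0$.

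\emph{Step 5: The final position.} Take any $K>\nu\ell/2$. By Step 4, \eqref{Kcond} holds for all large $t_0$. Since $\beta<n$, the integral of $R^{-\beta}$ diverges. So \eqref{decay} gives $\limsup U\le C/R(t_0)$ for all large $t_0$, that is, $U\to0$. Moreover $\eta-\nu z\to0$. By \eqref{Zprop}, we get $z_c\to0$ and $\limsup|z_j|\le(N-1)K/\nu$. Letting $K\downarrow\nu\ell/2$ completes the proof of (2).

\emph{Step 6: The case $\psi_e\equiv0$.} The path \eqref{closed} does not depend on the herd, so we may apply the preceding steps to each evader separately, with $N=1$. All constants are uniform for $\nu$ in a compact subset of $(0,\infty)$. Each evader stays in $B_{\xi_*+1}$, and hence so does $z_c$, so $R_*$ is independent of $N$.

For $N=1$ we have $Z_K=\{0\}$ and $U=|\eta|$. Taking $t_0=t/2$ in \eqref{decay} gives $|\eta|\le C(1+t)^{-1/n}$, where $C$ now depends on $R_0$. The equation $\ddot\xi+\nu\dot\xi=O(1/R)$ gives the same bound for $\dot\xi$. Together with \eqref{eta1} and $|m|+|\dot m|\le C/R$, this proves (3).
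\end{proof}

\begin{proof}[Proof of Corollary \ref{C:global}]
Let $\mathcal K$ be a compact neighborhood of the initial state of the herd, and take $R_*$ from Theorem \ref{T:fb}. Choose a smooth curve $\gamma:[0,1]\to\bbc$ which avoids $z_c(0)$ and all $z_j(0)$, with $\gamma(0)=w(0)$, $|\gamma(1)|\ge R_*$ and $\gamma'(0)=\gamma'(1)=0$. For small $\tau$, prescribe
\[
w(t)=\gamma(t/\tau)+t(1-t/\tau)^2\,\dot w(0),\qquad0\le t\le\tau.
\]
This path stays within $O(\tau)$ of the curve. The forces on the evaders are then bounded independently of $\tau$, and the state of the herd changes by $O(\tau)$. So the herd stays in $\mathcal K$, $w-z_c$ does not vanish, and the controls \eqref{inverse} are continuous on $[0,\tau]$. At time $\tau$ the driver is at rest at $\gamma(1)$, and Theorem \ref{T:fb} applies.
\end{proof}

\section{Proofs of results on the gathering time}\label{sec:time}

In this section $\psi_e\equiv0$, and the auxiliary notation of Section \ref{sec:fb} is no longer used. We consider one evader $z$ at a time, and write $v=\dot z$. If $\dot v+\nu v=f$, then
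\begin{equation}\label{length}
\nu\int_0^t|v|\,ds\le|v(0)|+\int_0^t|f|\,ds.
\end{equation}

\subsection{The inward spiral}

For $0<\sigma<1$ and $R_0\ge R_1\ge1$, consider the path $w=Re^{\ii\theta}$ with
\begin{equation}\label{spiral}
R(t)^2=R_0^2-2\sigma t,\qquad\dot\theta=\frac1R,\qquad0\le t\le T_1:=\frac{R_0^2-R_1^2}{2\sigma}.
\end{equation}
The driver returns to a given sector only after a time of order $R$. The next lemma shows that the spiral nevertheless acts as a wall.

\begin{lemma}\label{L:spiral}
There is $d_0=d_0(\alpha,\nu)$ such that, for every $d\ge d_0$, there are $\sigma$ and $R_1$ with the following property. If $R_0\ge R_1$ and $w$ is given by \eqref{spiral}, then every solution of $\ddot z+\nu\dot z=F(z-w)$ with $|z(0)|\le R_0/2$ and $|v(0)|\le2$ satisfies
\[
|z(t)|\le R(t)-d,\qquad|v(t)|\le2,\qquad0\le t\le T_1.
\]
\end{lemma}

\begin{proof}
Constants $C$ depend only on $\alpha$ and $\nu$. We take $d_0$ large, and then $\sigma$ small and $R_1$ large in terms of $d$. We work on the maximal interval starting at $0$ on which $|z|\le R-d$. Write $F=F(z-w)$ and
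\[
r=|z-w|\in[d,2R],\qquad\Delta=\frac{R^2-|z|^2}{2R},\qquad\text{so that}\quad\Delta\le R-|z|\le2\Delta.
\]
Since $|F|\le1/d\le\nu$, we have $|v|\le2$. Moreover,
\begin{equation}\label{wdot}
\frac{\dot w}{w}=\frac{\ii-\sigma/R}{R},\qquad|\dot w|\le2,\qquad|\ddot w|\le\frac CR,\qquad|\dot r|\le4.
\end{equation}
Up to the time $t_0=\sqrt{R_0}$, we have $R\ge R_0-1$ and $|z|\le R_0/2+2t_0\le2R/3<R-d$. It remains to consider $t\ge t_0$.

\emph{Step 1: The velocity.} For large $d_0$, we have $\frac{d}{dt}(r^{\alpha-1}|v|)\le-\frac\nu2r^{\alpha-1}|v|+1$. Every fixed power of $R_0$ is at most a constant multiple of $e^{\nu t_0/2}$. Hence
\begin{equation}\label{vsmall}
|v|\le Cr^{1-\alpha}\qquad\text{for }t\ge t_0.
\end{equation}

For $\alpha=2$ we need one more term. Here $\bar F=1/(z-w)$ and $\dot F=(\dot{\bar w}-\bar v)F^2$. The quantity $P=v-F/\nu+\dot{\bar w}F^2/\nu^2$ satisfies
\[
\dot P+\nu P=\frac{\bar vF^2}{\nu}+\frac1{\nu^2}\frac{d}{dt}(\dot{\bar w}F^2)=O\big(r^{-2}|P|+r^{-3}\big).
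\]
Therefore $\frac{d}{dt}(r^3|P|)\le-\frac\nu2r^3|P|+C$, and $|P|\le Cr^{-3}$ for $t\ge t_0$. It follows that
\[
\im(v\bar F)=\frac{1}{\nu^2r^2}\im\frac{\dot w}{z-w}+O(r^{-4}).
\]
Using \eqref{wdot} and $\re\frac{w}{z-w}=-\frac12-\frac{R\Delta}{r^2}$, we obtain
\begin{equation}\label{lag}
\im(v\bar F)\le-\Big(\frac{\Delta}{\nu^2}-C\Big)r^{-4}\qquad\text{for }t\ge t_0.
\end{equation}
This is where inertia is used: the direction of the velocity lags behind that of the force.

\emph{Step 2: A corrected depth.} Let $\varphi=\arg(1-z/w)\in(-\pi/2,\pi/2)$ if $\alpha=2$, and $\varphi=0$ if $\alpha>2$. Define
\[
Q=\frac\nu2|z|^2+z\cdot v+R\varphi,\qquad\text{so that}\quad\dot Q=|v|^2+z\cdot F+\frac{d}{dt}(R\varphi).
\]
If $\alpha>2$, then $z\cdot F=\frac12r^{2-\alpha}-R\Delta r^{-\alpha}$. If $\alpha=2$, then
\[
R\dot\varphi=R\im\Big(v\bar F-\frac{\dot w}{w}z\bar F\Big)=R\im(v\bar F)-z\cdot F+\frac\sigma R\im(z\bar F),
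\]
and hence $\dot Q=|v|^2+R\im(v\bar F)+O(\sigma)$. By \eqref{vsmall} and \eqref{lag}, in both cases
\[
\dot Q\le Cr^{2-\beta}-\big(C^{-1}\Delta-C\big)Rr^{-\beta}+C\sigma.
\]
We have $\Delta\ge d_0/2$. Also $r^{2-\beta}\le Rr^{-\beta}+R^{1-\beta/2}$, as one sees by comparing $r^2$ with $R$. For large $d_0$, this gives
\[
\dot Q\le-Rr^{-\beta}+C(\sigma+R^{1-\beta/2}).
\]
Now set
\[
H=\frac R2-\frac{Q}{\nu R}=\Delta-\frac{z\cdot v}{\nu R}-\frac\varphi\nu.
\]
Then $|H-\Delta|\le4/\nu$. Since $\dot R=-\sigma/R$ and $|Q|\le CR^2$, we have, for $t\ge t_0$,
\begin{equation}\label{Hdot}
\dot H\ge\frac{1}{\nu r^\beta}-\delta\,\dot\theta,\qquad\delta:=C\big(\sigma+R_1^{1-\beta/2}\big).
\end{equation}

\emph{Step 3: The evader cannot reach the wall.} Put $D=d+4/\nu+1$ and $d_1=2(D+1+4/\nu)$. Choose $\sigma$ and $R_1$ so that
\[
4\pi\delta<\min\big\{1,\ \nu^{-1}(d_1+4)^{-\beta}\big\},\qquad R_1>3d_1.
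\]
Then $H(t_0)\ge R(t_0)/6-4/\nu>D+1$. While $H\ge D$, we have $R-|z|\ge d+1$. So it suffices to show that $H$ never reaches $D$.

Suppose that it does, for the first time at $t_*>t_0$. By \eqref{Hdot}, $H+\delta\theta$ is nondecreasing, so $\theta(t_*)-\theta(t_0)>4\pi$. Choose $t_1\in(t_0,t_*)$ with $\theta(t_*)-\theta(t_1)=4\pi$. On $[t_1,t_*]$, the same monotonicity gives $H\le D+1$. Hence $R-|z|\le d_1$ and $|z|\ge R/2$ there.

By \eqref{vsmall}, $|v|\le1/4$ if $d_0$ is large, so $|\frac{d}{dt}\arg z|\le\dot\theta/2$ on $[t_1,t_*]$. Thus $\theta-\arg z$ increases by at least $2\pi$, and at some time $z$ and $w$ lie on the same ray from the origin. At that time $r\le d_1$. Consequently $r\le d_1+4$ on a subinterval of $[t_1,t_*]$ of length $1$. Integrating \eqref{Hdot}, we get
\[
H(t_*)-H(t_1)\ge\nu^{-1}(d_1+4)^{-\beta}-4\pi\delta>0.
\]
This contradicts $H(t_1)>D=H(t_*)$.
\end{proof}

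\begin{proof}[Proof of Theorem \ref{T:up}]
Choose $\tau\in(0,1)$ with $2(3+\nu_d)\tau\le\bar\kappa$, and $\omega>0$ with $2\max(\omega^2,\nu_d\omega)\le\bar\kappa$. Take $d\ge d_0$ large in terms of $\tau,\bar\kappa,\nu,\nu_d$, then $\sigma$ and $R_1$ from Lemma \ref{L:spiral}, and $L_0=R_1$. We join four pieces into a $C^1$, piecewise smooth path, and use the controls \eqref{inverse}. In each formula, time is counted from the beginning of the piece.

\emph{Start.} Let $w_0$ be the initial position of the driver, and $u_0$ the initial velocity of the spiral \eqref{spiral} starting at $w_0$, so that $R_0=3L$. For one unit of time, take $w=w_0+t^2(t-1)u_0$. The controls are $O(1/L)$. At the end, the evaders satisfy $|z|\le L+2\le R_0/2$ and $|v|\le2$.

\emph{Spiral.} Follow \eqref{spiral}. This takes a time at most $9L^2/(2\sigma)$. By Lemma \ref{L:spiral}, all evaders, and hence their barycenter, stay in $B_{R-d}$. The controls are therefore $O(1/d)$. In these first two pieces they are at most $\bar\kappa$ if $d$ is large.

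\emph{Retreat.} Let $w_1$ and $u_1$ be the final position and velocity on the spiral. Stop the driver in one unit of time by taking $w=w_1+t(1-t)^2u_1$, and put $s=0$ during this time. Then move radially:
\[
w=\big(R_1-d+de^{s(t)}\big)\frac{w_1}{R_1}.
\]
Here $s$ is smooth, $s(0)=0$, $0\le\dot s\le\tau$ and $|\ddot s|\le2\tau$. We require $\dot s=0$ at both ends, and $\dot s=\tau$ except during the first and last units of time.

As long as the evaders stay in $B_{R_1-3d/4}$, the driver is at distance at least $de^s/2$ from them and from $z_c$. Then $|v|\le2$, and by \eqref{length} each evader travels at most
\[
\frac1\nu\Big(2+\frac2d\int e^{-s}\,dt\Big)\le\frac1\nu\Big(2+\frac2d\Big(3+\frac1\tau\Big)\Big)<\frac d4 .
\]
So the evaders do stay in that disc, however long the retreat lasts. The controls are $O(1/d)$ during the stop, and at most $2(3+\nu_d)\tau\le\bar\kappa$ afterwards. Let $R_*$ be given by Theorem \ref{T:fb}(3) for positions and velocities bounded by $R_1$. We fix the duration of the retreat so that it ends with $|w|\ge R_*$.

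\emph{Trap.} Apply the feedback \eqref{feedback}. By Theorem \ref{T:fb}, the controls are at most $\bar\kappa$, and after a time independent of $N$ and $L$ all evaders remain in $B_\varepsilon$. We let $t_f$ be the total time elapsed by then.

Up to a rotation, the last two pieces do not depend on $L$. Their duration until $t_f$ and their maximal speed until $t_f$ are thus independent of $L$. The speed in the first two pieces is at most $2$. This proves the theorem.
\end{proof}

\subsection{The lower bound}

A driver can compress a part of the herd and then move it quickly as a whole, so the density of evaders has no a priori bound. We show instead that the evaders which have been strongly disturbed by time $t$ come from an area $O(t)$, and that the others have bounded density.

\begin{proof}[Proof of Theorem \ref{T:low}]
Constants $C$ in this proof depend only on $\alpha$ and $\nu$. Fix the paths of the drivers. For $x$ in the annulus $\mathcal D=\{3L/4<|x|<L\}$, let $z(t,x)$ solve \eqref{Mdrivers} with $z(0)=x$ and $v(0)=0$. Put $r_l=|z-w_l|$ and
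\[
g(r)=\begin{cases}r^{-\alpha},&r\le1,\\ r^{-\beta},&r\ge1,\end{cases}
\qquad S(t,x)=\int_0^t\frac1M\sum_lg(r_l)\,ds,\qquad a(t,x)=\frac1M\sum_lr_l^{-\alpha}.
\]
Let $s_0\in(0,1)$ be small in terms of $\alpha$ and $\nu$. Let $\Omega_t$ be the open set of all $x\in\mathcal D$ whose solution exists on $[0,t]$ and satisfies $S(t,x)<s_0$.

\emph{Step 1: Distance from the drivers.} While $S<s_0$, the inequality $r^{1-\alpha}\le1+g(r)$ gives $|v|\le1+1/\nu$. Hence $|\dot r_l|\le V':=V+1+1/\nu$. Initially $r_l\ge1$. If $r_l$ reaches a value $\rho<1$, then
\[
M\ge\int g(r_l)\,ds\ge\frac1{V'}\int_\rho^1\frac{dr}{r^2}.
\]
Therefore $r_l\ge\rho_0:=(1+MV')^{-1}$. In particular, a point leaves $\Omega_t$ only when $S$ reaches $s_0$.

\emph{Step 2: Bounded density.} We claim that $z(t,\cdot)$ is injective on $\Omega_t$, with Jacobian determinant at least $1/2$.

Let $x\in\Omega_t$. If $\alpha>2$, then $\int_0^ta\le s_0$. If $\alpha=2$, split $a=a'+a''$ according to whether $r_l\le1$ or $r_l>1$. Then $\int_0^ta'\le s_0$ and, by Jensen's inequality, $\int_0^t(a'')^2\le s_0$. In both cases, Young's convolution inequality shows that $A(s,x)=\int_0^se^{-\nu(s-s')/2}a(s',x)\,ds'$ satisfies
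\begin{equation}\label{Abound}
\|A\|_{L^\infty(0,t)}+\|A\|_{L^2(0,t)}\le C\sqrt{s_0}.
\end{equation}
We also use
\begin{equation}\label{Flip}
|F(y)-F(y')|\le C\big(|y|^{-\alpha}+|y'|^{-\alpha}\big)|y-y'|.
\end{equation}
This follows by joining $y$ to $y'$ with a curve of length at most $C|y-y'|$ whose distance from $0$ is $\min(|y|,|y'|)$.

For distinct $x,x'\in\Omega_t$, let $\zeta=z(\cdot,x)-z(\cdot,x')$ and $P=\dot\zeta/\zeta$. Then $P(0)=0$ and, by \eqref{Flip},
\[
|\dot P+P^2+\nu P|\le C\big(a(\cdot,x)+a(\cdot,x')\big).
\]
While $|P|\le\nu/2$, it follows that $|P|\le C(A(\cdot,x)+A(\cdot,x'))\le C\sqrt{s_0}<\nu/2$. So this bound persists, and $\zeta$ cannot vanish on $[0,t]$. This proves injectivity.

Next let $J=D_xz$. The matrix $\Pi=\dot JJ^{-1}$ solves
\[
\dot\Pi+\Pi^2+\nu\Pi=\frac1M\sum_lDF(z-w_l),\qquad\Pi(0)=0.
\]
The same argument shows that $J$ stays invertible and $|\Pi|\le CA$. Since $\tr DF(y)=(2-\alpha)|y|^{-\alpha}$, taking traces and integrating gives
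\[
\nu\log\det J(t)=-\tr\Pi(t)-\int_0^t\tr(\Pi^2)\,ds-(\alpha-2)\int_0^ta\,ds.
\]
The last term is zero if $\alpha=2$ and $O(s_0)$ otherwise. By \eqref{Abound}, the right-hand side is $O(\sqrt{s_0})$, and the claim follows. Consequently, for every measurable $u\ge0$,
\begin{equation}\label{density}
\int_{\Omega_t}u(z(t,x))\,dx\le2\int_{\bbc}u(y)\,dy.
\end{equation}

\emph{Step 3: An evader which hardly moves.} Let $\Gamma=\int_{|y|\ge\rho_0}g(|y|)\,dy$, which is finite because $\beta>2$. Set $T=c_0L^2/(1+\Gamma)$, with $c_0>0$ small in terms of $\alpha$ and $\nu$. By Step 1, Fubini's theorem and \eqref{density},
\[
s_0\,|\mathcal D\setminus\Omega_T|\le\int_0^T\!\!\int_{\Omega_t}\frac1M\sum_lg(r_l)\,dx\,dt\le2\Gamma T.
\]
Since $|\mathcal D|\ge L^2$, we get $|\Omega_T|\ge L^2/2$. Next, we have
\[
r^{1-\alpha}\le g(r)+r^{-1}\mathbf 1_{1\le r\le L}+L^{-1},\qquad
r^{-\alpha}\le g(r)+r^{-2}\mathbf 1_{1\le r\le L}+L^{-2}.
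\]
Applying \eqref{density} to the nonconstant terms gives
\[
\int_{\Omega_t}r_l^{1-\alpha}\,dx\le C(1+\Gamma)L,\qquad\int_{\Omega_t}a\,dx\le C(1+\Gamma)(1+\log L).
\]
Integrate in time, use \eqref{length}, and average over $\Omega_T$. This yields a point $x\in\Omega_T$ with
\begin{equation}\label{good}
\frac1L\int_0^T|v(t,x)|\,dt+\frac1{1+\log L}\int_0^Ta(t,x)\,dt\le Cc_0.
\end{equation}
For small $c_0$, we conclude that $|z(t,x)|\ge5L/8$ on $[0,T]$.

\emph{Step 4: A finite herd.} Take as initial positions a subset of $B_L$ such that every point of $B_L$ is within $\rho_0/(32\sqrt L)$ of it. It can be chosen independently of the paths, with at most $CL^3/\rho_0^2$ points. Let $x'$ be a point of this set nearest to $x$, and let $\zeta$ be the difference of the two trajectories. While $|\zeta|\le\rho_0/2$, \eqref{length} and \eqref{Flip} give
\[
|\zeta(t)|\le|\zeta(0)|+C\int_0^ta(s,x)|\zeta(s)|\,ds.
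\]
By Gronwall's inequality and \eqref{good}, $|\zeta|\le2\sqrt L\,|\zeta(0)|\le\rho_0/16$ if $c_0$ is small. This bound therefore holds on $[0,T]$, and the evader starting at $x'$ stays outside $B_{L/2}$.

The theorem follows with $c=c_0/(1+\Gamma)$. For $\alpha=2$, we have $\Gamma=\pi+2\pi\log(1+MV')$, which gives the last assertion.
\end{proof}

\section{Conclusions and open problems}\label{sec:con}

One driver which starts at rest far enough away, and observes only the barycenter of the herd, can gather any number of evaders around a target and keep them there. For such initial data, this answers the question of \cite[Section 6.4]{KZ}. Without interactions among evaders, the worst-case gathering time at bounded speed is of order $L^2$. The following questions are not settled here.

\subsection{The initial position of the driver}
Theorem \ref{T:fb} is semiglobal. The law \eqref{feedback} is the same for all herds, but $R_*$ depends on the herd, and Corollary \ref{C:global} removes this restriction only by using large controls for a short time. We do not know from which states inside a cohesive herd the driver can succeed under a prescribed bound on the controls.

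\subsection{Large interacting herds}
For $\psi_e\not\equiv0$, our constants depend on $N$ and the evaders must share one friction coefficient. It is open whether Theorem \ref{T:up}, with a suitable final radius, holds uniformly in $N$ for bounded mean-field interactions. A dense group could push an individual evader across the spiral, and Lemma \ref{L:spiral} does not control this.

\subsection{Intermediate numbers of evaders}
The lower bound uses of the order of $L^3$ evaders. A tour through $N$ fixed points of $B_L$ has length $O(L\sqrt N)$. This suggests that the gathering time at bounded speed is of order $L\min(\sqrt N,L)$, which we have not proved.

\end{document}
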